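\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\overline{\mathcal{E}}_N}

\title{Bayesian Robustness without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of posterior expectations after an adversary has replaced an $\eps$-fraction of the data. We give a sampling procedure whose guarantee holds for an arbitrary prior, allows nonconvex likelihoods, and does not involve the dimension. Up to logarithmic factors, its mean squared distance from the clean posterior mean is at most $\eps/\delta$ plus the increase in Bayes risk caused by discarding a $\delta$-fraction of the clean data. For every Bayesian classifier with a fixed number of classes, and for mean estimation and regression with bounded signals, the error is $O(\sqrt{\eps\log(1/\eps)})$ on average over sample sizes. We prove that this rate is optimal for classification. We also prove that Wasserstein recovery of the whole posterior, which is possible under strong convexity, is impossible in general.
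\end{abstract}

\section{Introduction}

Frequentist robustness asks for an estimate of a parameter that survives contamination of the sample~\cite{huber64,dkk,lrv}. A Bayesian may ask for more, namely the answer that the prior and the uncontaminated data would have given. Huber remarked on the absence of a finite-sample theory of Bayesian robustness~\cite[Chap.~15]{hr}.

Bhatia, Ma, Dragan, Bartlett and Jordan~\cite{bhatia} proposed such a theory. Their goal is to generate, from corrupted data, samples whose averages approximate expectations under the \emph{clean} posterior. When the negative log-posterior is smooth and strongly convex, their algorithm Rob-ULA has squared Wasserstein error $\tilde O(\eps)$. They left the nonconvex case open.

That case includes sparse, discrete and low-rank priors, as well as neural networks. When such a model is large compared with the sample, the posterior does not concentrate, and a robust estimator with the right rate of convergence need not be near the posterior mean. Nor is it enough to bound the influence of each observation. A set of $\eps n$ outliers can still multiply the weight of a distant mode by $e^{c\eps n}$.

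We show that posterior means can nevertheless be recovered, at a cost determined by the learning curve of the model. Let $q_n$ be the clean posterior mean of a test function, such as the regression function or the class probabilities. Let $M(t)$ be its Bayes risk from $t$ clean observations. Informally, for any $\delta$ we construct an estimate with
\[
\E\|\hat q-q_n\|^2\ \lesssim\ M\big((1-\delta)n\big)-M(n)+\tilde O(\eps/\delta).
\]
Since $M$ is bounded and decreasing, the first term is $O(\delta)$ at most sample sizes. The resulting rate is $\sqrt{\eps\log(1/\eps)}$, and we prove a matching lower bound. We also show that the Wasserstein guarantee of~\cite{bhatia} does not extend to the nonconvex case, whatever the algorithm.

The method is to tie the posterior mean to an \emph{anchor} by a quadratic penalty. The penalty makes the mean stable on every data set, but it introduces bias. Our main observation is that this bias cannot persist as fresh observations arrive: summed over time, it is bounded by a single value of the penalty. Averaging over a window of sample sizes therefore gives a better anchor, and the step can be repeated.

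Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:back} sets up the problem. The algorithm and the main theorem are in Section~\ref{sec:alg}. Section~\ref{sec:cons} applies them to mean estimation, regression and classification. Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:conc} lists open questions.

\section{Related Work}\label{sec:rel}

\subsection{Robust statistical procedures}
Apart from~\cite{bhatia}, the closest work is that of Chen, Ding, Majid and McKelvie~\cite{cdmm}. They robustly estimate the posterior mean in Gaussian mean estimation and linear regression with Gaussian priors, using its closed form. In those conjugate models their algorithms run in polynomial time, and their rate for mean estimation is faster than ours. Iverson et al.~\cite{ikms} prove related lower bounds for the Gaussian mean. Robust versions of particular inference algorithms are known for approximate message passing~\cite{is} and for belief propagation on trees~\cite{hl}.

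A second line of work replaces the posterior by a robust substitute. Examples are coarsened posteriors~\cite{md}, $\rho$-posteriors and their relatives~\cite{bb,baraud,ka}, and median-of-means posteriors~\cite{my}. The general guarantees there are contraction rates that depend on the complexity of the model, or Gaussian limits in regular parametric models. They do not locate the clean posterior mean when the posterior is diffuse. Ben-David et al.~\cite{bbkl} make any distribution learner robust to additive contamination by an exponential search over subsets of an enlarged sample. We know of no earlier dimension-free recovery guarantee for arbitrary priors under a constant fraction of outliers.

\subsection{Aggregation and sampling methods}
Our procedure combines several known devices. Clipping likelihood ratios is due to Huber~\cite{huber65}. Penalties on the mean of a posterior appear in posterior regularization~\cite{ganchev} and in $Q$-aggregation~\cite{audibert,drz,mvz}. Dai et al.~\cite{dhyz} solve the dual of the $Q$-aggregation problem by Monte Carlo. Averaging over sample sizes is the idea behind the progressive mixture rule~\cite{barron}, and stability through strong convexity is familiar from~\cite{be}. What we add is an inequality comparing the penalized posterior with the Bayes rule itself (Lemma~\ref{lem:acc}), and the iteration built on it.

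\section{Background}\label{sec:back}

\subsection{Bayesian modelling}
A parameter $\theta$ is drawn from a prior $\pi$ on a measurable space $\Theta$. Given $\theta$, the clean data $z=(z_1,\dots,z_n)$ are i.i.d.\ with a jointly measurable density $p_\theta$. In regression and classification, the law $P_X$ of the covariates is a known part of the model. We write $\pi_t$ for the posterior given $z_1,\dots,z_t$.

The test function is a bounded measurable map $h$ from $\Theta$ to a separable Hilbert space $\mathcal H$, and $D$ is the diameter of its range. For a distribution $\nu$ on $\Theta$ we write $\nu h=\int h\,d\nu$ and $p_\nu=\int p_\theta\,\nu(d\theta)$. The posterior mean is $q_t=\pi_th$.

We use $\KL(p\|p')=\int p\log(p/p')$ and $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The inequality $H^2\le\KL$ holds whenever $\int p=1$ and $\int p'\le1$. The letter $C$ denotes universal constants.

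\subsection{Learning curves}
The learning curve is $M(t)=\E\|h(\theta)-q_t\|^2$. Since $(q_t)$ is a martingale, the gain from the last $s$ observations is
\[
G_n(s):=M\big((n-s)_+\big)-M(n)=\E\|q_n-q_{(n-s)_+}\|^2 .
\]
Each one-step decrement of $M$ contributes to $G_n(s)$ for at most $s$ values of $n$. Hence
\begin{equation}\label{eq:tele}
\frac1N\sum_{n=N}^{2N-1}G_n(s)\le\frac{s}{N}M(0).
\end{equation}

\subsection{Problem Setup}
We observe $z'=(z'_1,\dots,z'_n)$, about which we assume only that
\[
\E\,\#\{i:z_i'\ne z_i\}\le\eps n .
\]
The replacements may depend on $\theta$ and on all of the clean data, and they may alter covariates as well as responses. The aim is to estimate $q_n$.

Huber's model is the special case in which each point is independently replaced, with probability $\eps$, by a draw from some $Q$. For that model, \cite{bhatia} conditions only on the points that were not replaced. The mean squared distance between their target and ours is $\E\,G_n(k)$ with $k\sim\mathrm{Bin}(n,\eps)$. By~\eqref{eq:tele}, its average over $N\le n<2N$ is at most $2\eps M(0)$.

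\section{Anchored Posterior Sampling}\label{sec:alg}

The procedure uses a bounded substitute $\ell_\theta(\cdot)$ for the log-likelihood, typically a clipped log-likelihood ratio. Let $b$ satisfy $|\ell_\theta-\ell_{\theta'}|\le b$ everywhere, for all $\theta,\theta'$.

Cut points $0\le t_0<\dots<t_J=n$ divide the sample sizes into windows $[t_{j-1},t_j)$ of lengths $w_j=t_j-t_{j-1}$. In each window, Algorithm~\ref{alg} samples from posteriors whose means are pulled towards the estimate from the preceding window.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{Data $z'$, prior $\pi$, functions $\ell$ and $h$, cut points $t_j$, penalties $\lambda_j$, number of draws $T$}
$\hat a_0\leftarrow$ average of $h$ over $T$ draws from $\pi$\;
\For{$j=1,\dots,J$}{
 \For{$t=t_{j-1},\dots,t_j-1$}{
  $g\leftarrow\hat a_{j-1}$\;
  \For{$i=1,\dots,T$}{
   Draw $\theta_{t,i}$ from the law $\propto\exp\big\{\sum_{l\le t}\ell_\theta(z'_l)-\lambda_j\ip{g-\hat a_{j-1}}{h(\theta)}\big\}\,\pi(d\theta)$\;
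   $g\leftarrow\frac1i\sum_{l\le i}h(\theta_{t,l})$\;
  }
 }
 $\hat a_j\leftarrow$ average of $h$ over all draws made in window $j$\;
}
\KwOut{The draws of the last window, and their average $\hat a_J$}
\caption{Anchored Posterior Sampling}\label{alg}
\end{algorithm}

\subsection{Anchored posteriors}
Fix a data set, and let $L_t(\theta)$ be the sum of $\ell_\theta$ over its first $t$ points. For an anchor $a\in\mathcal H$ and a penalty $\lambda>0$, define
\begin{align*}
\Psi_t(\nu)&=\KL(\nu\|\pi)-\nu L_t+\frac\lambda2\|\nu h-a\|^2,\\
\Phi_t(f)&=-\log\int e^{L_t(\theta)-\ip{f}{h(\theta)-a}}\,\pi(d\theta)-\frac{\|f\|^2}{2\lambda},\qquad f\in\mathcal H .
\end{align*}
The functional $\Psi_t$ is convex in $\nu$, whatever the shape of $L_t$ or $\pi$.

\begin{lemma}[Stability]\label{lem:stab}
The function $\Phi_t$ has a unique maximizer $f_t$. Let $\nu_t\propto e^{L_t-\ip{f_t}{h}}\pi$ and $g_t=\nu_th$. Then
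\[
f_t=\lambda(g_t-a),\qquad \Phi_t(f_t)=\Psi_t(\nu_t)=\min_\nu\Psi_t(\nu).
\]
If $g_t'$ is obtained from an anchor $a'$ and from a data set that differs in at most $k$ positions, then
\begin{equation}\label{eq:stab}
\|g_t-g_t'\|^2\le\|a-a'\|^2+\frac{4bk}{\lambda}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:aux}. We call $\nu_t$ the \emph{anchored posterior}. The innermost loop of Algorithm~\ref{alg} approximates its mean. The exact version of the algorithm is
\[
a_0=\pi h,\qquad a_j=\frac1{w_j}\sum_{t=t_{j-1}}^{t_j-1}g_t,
\]
where in window $j$ the mean $g_t$ uses anchor $a_{j-1}$ and penalty $\lambda_j$. We write $A(\cdot)$ for the map from a data set to $a_J$.

\subsection{Convergence Analysis}
We need two assumptions. Neither involves the prior.

\begin{assumption}[Observable test function]\label{A1}
There are $\sigma>0$ and $\alpha\ge0$ such that, for all distributions $\nu,\nu'$ on $\Theta$,
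\[
\|\nu h-\nu'h\|^2\le\sigma^2H^2(p_\nu,p_{\nu'})+\alpha .
\]
\end{assumption}

\begin{assumption}[Small clipping loss]\label{A2}
There is a probability density $p_0$ such that $\tilde p_\theta:=p_0e^{\ell_\theta}$ satisfies $\int\tilde p_\theta\le1$ and $\KL(p_\theta\|\tilde p_\theta)\le\gamma$ for all $\theta$.
\end{assumption}

We set $\bar\eps=b\eps+\gamma$. Both assumptions follow from second-moment conditions on a single observation, as shown in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:suff}
(i) Suppose that for each unit vector $u\in\mathcal H$ there is a statistic $\psi_u(z_1)$ with $\E_\theta\psi_u=\ip{u}{h(\theta)}$ and $\E_\theta\psi_u^2\le\sigma^2/4$ for all $\theta$. Then Assumption~\ref{A1} holds with $\alpha=0$.

(ii) Suppose that $\int p_\theta^2/p_0\le K$ for all $\theta$, and let $\eps\le1/e$. Define $\tilde p_\theta$ by clipping $p_\theta$ to $[\eps p_0,Kp_0/\eps]$ and dividing by $1+\eps$. Then Assumption~\ref{A2} holds with $\bar\eps\le4\eps\log(K/\eps)$.
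\end{lemma}

\begin{theorem}[Main Result]\label{thm:main}
Let Assumptions~\ref{A1} and~\ref{A2} hold and let $\pi$ be any prior. Take $\lambda_j=w_j/(4\sigma^2)$, and put
\[
\Gamma=4^{-J}G_n(n)+\sum_{j=1}^J4^{j-J}G_n(n-t_{j-1}),\qquad S=\sum_{j=1}^J\frac n{w_j}.
\]
\begin{enumerate}
\item[(a)] On clean data, $\E\|A(z)-q_n\|^2\le\Gamma+4\sigma^2\gamma S+\frac43\alpha$.
\item[(b)] For any two data sets that differ in $k$ positions, $\|A(z)-A(z')\|^2\le16\sigma^2bSk/n$.
\item[(c)] Algorithm~\ref{alg} makes at most $(n+1)T$ draws. Suppose that each draw, conditionally on the past, is within total variation $\xi$ of its prescribed law. Then on every data set
\[
\big(\E\|\hat a_J-A(z')\|^2\big)^{1/2}\le(J+1)D\big(T^{-1/2}+\xi\big).
\]
\end{enumerate}
In particular, under any $\eps$-contamination,
\begin{equation}\label{eq:main}
\E\|A(z')-q_n\|^2\le2\Gamma+32\sigma^2\bar\eps S+3\alpha .
\end{equation}
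\end{theorem}

Let $\mathcal E_n$ be the supremum of the left side of~\eqref{eq:main} over all $\eps$-contaminations, and let $\err=\frac1N\sum_{n=N}^{2N-1}\mathcal E_n$.

\begin{corollary}\label{cor:sched}
(a) With $J$ equal windows of total length $\delta n$,
\[
\mathcal E_n\le3\big[M((1-\delta)n)-M(n)\big]+\frac{32\sigma^2J^2\bar\eps}{\delta}+2\cdot4^{-J}M(0)+3\alpha .
\]
(b) With suitable windows whose lengths halve from one to the next,
\[
\err\le64\,\sigma\sqrt{M(0)\,\bar\eps}+\frac{8M(0)}N+3\alpha .
\]
\end{corollary}

\paragraph{Remarks.}
In Corollary~\ref{cor:sched}(a), taking $J$ of order $\log(1/\eps)$ gives the bound announced in the introduction. By the triangle inequality, the root mean squared error for $h(\theta)$ is at most $\sqrt{M(n)}+\sqrt{\mathcal E_n}$. The clean Bayes risk is thus attained with leading constant one whenever $\mathcal E_n=o(M(n))$.

Part (b) of the theorem is deterministic, which is why the adversary may inspect the whole sample. Part (c) reduces the problem to sampling from Gibbs measures, and any sampler may be used. For Langevin dynamics, the anchor adds one term to the drift. We do not bound mixing times, and a general polynomial bound is not to be expected: for parity models the theorem amounts to learning parities with noise.

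\subsection*{Proof of Theorem~\ref{thm:main}}
The central step is the following bound on the cumulative bias of anchored posteriors. Write $\tilde p_\nu=\int\tilde p_\theta\,\nu(d\theta)$.

\begin{lemma}\label{lem:acc}
Let $r<s\le n$, and let the anchor $a$ be a bounded function of $z_1,\dots,z_r$. On clean data,
\[
\sum_{t=r}^{s-1}\E\,\KL(p_{\pi_t}\|\tilde p_{\nu_t})\le\frac\lambda2\,\E\|q_s-a\|^2+s\gamma .
\]
\end{lemma}

\begin{proof}
Let $Z_t=\int\prod_{i\le t}(p_\theta/p_0)(z_i)\,\pi(d\theta)$, and consider the potential
\[
V_t=\max_f\Phi_t(f)+\log Z_t .
\]
The first term is bounded. The second is integrable because $\KL(p_\theta\|p_0)\le\gamma+\sup\ell$.

\emph{Increments.} We have
\[
\Phi_{t+1}(f_t)=\Phi_t(f_t)-\log\frac{\tilde p_{\nu_t}}{p_0}(z_{t+1}),\qquad
\frac{Z_{t+1}}{Z_t}=\frac{p_{\pi_t}}{p_0}(z_{t+1}).
\]
Using $f_t$ as a candidate maximizer at time $t+1$ gives
\[
V_{t+1}\ge V_t+\log\frac{p_{\pi_t}(z_{t+1})}{\tilde p_{\nu_t}(z_{t+1})}.
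\]
For $t\ge r$, the distribution $\nu_t$ is determined by $z_1,\dots,z_t$. Given these points, $z_{t+1}$ has density $p_{\pi_t}$. Hence $\E V_{t+1}-\E V_t\ge\E\,\KL(p_{\pi_t}\|\tilde p_{\nu_t})$.

\emph{Initial value.} Taking $f=0$ gives $V_r\ge\log(Z_r/\tilde Z_r)$, where $\tilde Z_r=\int e^{L_r}d\pi$. The first $r$ points have density $Z_r$ with respect to $p_0^{\otimes r}$, and $\int\tilde p_\theta\le1$. So $\E[\tilde Z_r/Z_r]\le1$, and Jensen's inequality gives $\E V_r\ge0$.

\emph{Final value.} By Lemma~\ref{lem:stab} and Bayes' formula,
\[
V_s\le\Psi_s(\pi_s)+\log Z_s
=\int\sum_{i\le s}\log\frac{p_\theta(z_i)}{\tilde p_\theta(z_i)}\,\pi_s(d\theta)+\frac\lambda2\|q_s-a\|^2 .
\]
Since $\pi_s$ is the conditional law of $\theta$, the integral has expectation $s\,\E\,\KL(p_\theta\|\tilde p_\theta)\le s\gamma$. Summing the increments proves the lemma.
\end{proof}

\paragraph{Part (a).}
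Joint convexity of $H^2$ and Assumption~\ref{A2} give $H^2(p_\nu,\tilde p_\nu)\le\gamma$ for every $\nu$. By Assumption~\ref{A1} and the triangle inequality for $H$,
\begin{equation}\label{eq:obs}
\|q_t-g_t\|^2\le2\sigma^2\KL(p_{\pi_t}\|\tilde p_{\nu_t})+2\sigma^2\gamma+\alpha .
\end{equation}
Let $e_j=\E\|a_j-q_n\|^2$, so that $e_0=G_n(n)$. The anchor $a_{j-1}$ depends only on the first $t_{j-1}$ points, and $g_t$ depends only on the first $t$. Orthogonality of martingale increments therefore gives
\[
\E\|q_{t_j}-a_{j-1}\|^2\le e_{j-1},\qquad
\E\|g_t-q_n\|^2=\E\|g_t-q_t\|^2+G_n(n-t).
\]
We average over window $j$, and use convexity of the squared norm, \eqref{eq:obs} and Lemma~\ref{lem:acc}:
\begin{align*}
e_j&\le G_n(n-t_{j-1})+\frac{2\sigma^2}{w_j}\Big(\frac{\lambda_j}2e_{j-1}+n\gamma\Big)+2\sigma^2\gamma+\alpha\\
&\le\frac14e_{j-1}+G_n(n-t_{j-1})+4\sigma^2\gamma\frac n{w_j}+\alpha .
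\end{align*}
Unrolling this recursion proves (a).

\paragraph{Part (b).}
Let $a_j$ and $a_j'$ be the anchors for the two data sets, so that $a_0=a_0'$. Averaging~\eqref{eq:stab} over window $j$ gives
\[
\|a_j-a_j'\|^2\le\|a_{j-1}-a'_{j-1}\|^2+\frac{16\sigma^2bk}{w_j}.
\]
Summing over $j$ proves (b). Parts (a) and (b), together with $\E k\le\eps n$, give~\eqref{eq:main}.

\paragraph{Part (c).}
Lemma~\ref{lem:mc} in Appendix~\ref{app:aux} shows that, for any given anchor, each innermost loop has root mean squared error at most $D(T^{-1/2}+\xi)$. The same holds for $\hat a_0$. By~\eqref{eq:stab} with $k=0$, the exact map from one anchor to the next is nonexpansive. The errors of the $J+1$ stages therefore add in $L^2$. \qed

\section{Consequences for Mean Estimation, Regression and Classification}\label{sec:cons}
Throughout this section, $\eps\le1/e$ and $N\ge1/\eps$, and the windows are those of Corollary~\ref{cor:sched}(b). Proofs are in Appendix~\ref{app:cons}.

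\subsection{Robust Bayesian mean estimation}

\begin{corollary}\label{cor:mean}
Let $z_i\sim\N(\theta,I_d)$ and $h(\theta)=\theta$. For any prior supported in $\{\|\theta\|\le R\}$, where $R\ge\eps$,
\[
\err\le CR(1+R)\Big(\eps R\big(R+\sqrt{\log(1/\eps)}\big)\Big)^{1/2}.
\]
\end{corollary}

\paragraph{Remark.}
For $R\le1$, the error is $o(R^2)$ as soon as $\eps\sqrt{\log(1/\eps)}=o(R)$. This is nearly the weakest possible condition, since contamination can make two means at distance of order $\eps$ indistinguishable.

\subsection{Robust Bayesian regression}
Let $z_i=(x_i,y_i)$ with $y_i=F_\theta(x_i)+\N(0,1)$.

\begin{corollary}\label{cor:reg}
(a) Let $x_i\sim\N(0,I_d)$, $F_\theta(x)=\ip{x}{\theta}$ and $h(\theta)=\theta$. For any prior supported in $\{\|\theta\|\le R\}$,
\[
\err\le CR(1+R)\sqrt{\eps\log\big((1+R^2)/\eps\big)}.
\]
(b) Let $|F_\theta|\le R$ and $h(\theta)=F_\theta\in L^2(P_X)$. For any prior and any $P_X$,
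\[
\err\le CR(1+R)\sqrt{\eps\big(R^2+\log(1/\eps)\big)}.
\]
(c) In the setting of (b), let $h(\theta)(x,s)=\mathbf 1\{F_\theta(x)\le s\}$, viewed in $L^2(P_X\otimes\mathrm{Leb}[-R,R])$. Then $\err\le\omega_R(\eps)$, where $\omega_R$ depends only on $R$ and $\omega_R(\eps)\to0$ as $\eps\to0$.
\end{corollary}

\paragraph{Remark.}
Part (a) requires no relation between $n$ and $d$, so it covers sparse regression with $d\gg n$. In part (c), $q_n(x,\cdot)$ is the clean posterior distribution function of $F_\theta(x)$. The procedure thus recovers the marginal posteriors from which pointwise credible intervals are computed.

\subsection{Robust Bayesian classification}

\begin{corollary}\label{cor:class}
Let $y_i\in\{1,\dots,K\}$, and let $h(\theta)\in L^2(P_X;\R^K)$ be the vector of conditional class probabilities. For every model and every prior,
\[
\err\le C\sqrt{\eps\log(K/\eps)} .
\]
\end{corollary}

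\paragraph{Remark.}
This includes neural networks of any size. It also includes logistic regression, which~\cite{bhatia} studied only experimentally.

\section{Lower Bounds}\label{sec:low}
Let $\mathcal R_n$ be the infimum, over all estimators, of the worst-case value of $\E\|\hat q-q_n\|^2$ under $\eps$-contamination. We first consider binary classification with labels $\pm1$ and $h(\theta)=\E_\theta[y\mid x]$. Squared distances are then twice those of Corollary~\ref{cor:class}.

\begin{theorem}\label{thm:low}
(a) Let $m(u)=\sum_{l=1}^r\mu_l\mathbf 1\{u<u_l\}$, where $\mu_l,u_l>0$ and $\sum_l\mu_l\le1$. There is a sequence of binary classification models and priors, indexed by $N$, with $M(\lfloor uN\rfloor)\to m(u)$ at every continuity point of $m$. If $1$ and $1-\delta$ are continuity points and $m(1-\delta)-m(1)\le\eps/\delta$, then
\[
\liminf_{N\to\infty}\mathcal R_N\ge m(1-\delta)-m(1).
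\]
(b) For every sufficiently small $\eps$, one such sequence satisfies
\[
\liminf_{N\to\infty}\ \min_{N\le n<2N}\mathcal R_n\ge\tfrac17\sqrt{\eps\log(1/\eps)} ,
\]
even if contamination is restricted to Huber's model.
\end{theorem}

Part (b) matches Corollary~\ref{cor:class} up to a constant factor. In particular, the rate $\tilde O(\eps)$ of the strongly convex case is unattainable in general. Part (a) matches Corollary~\ref{cor:sched}(a) up to logarithmic factors whenever $m(1-\delta)-m(1)$ lies between $\eps/(2\delta)$ and $\eps/\delta$. With a single jump just below $1$, it also shows that no vanishing bound can hold at every sample size.

The next theorem shows that Assumption~\ref{A1} cannot be replaced by Lipschitz continuity of $h$.

\begin{theorem}\label{thm:w2}
Let $\eps=\eps_N\le1/2$ satisfy $N\eps^2\to\infty$, and consider Gaussian mean estimation in dimension $3N+1$ under Huber contamination. There are priors supported in the ball of radius $\sqrt2$ and $4$-Lipschitz functions $h$ with values in $[-1,1]$ such that $M(\lfloor N/2\rfloor)\to0$ and the following holds. Uniformly over $N\le n<2N$, every estimate $\hat q$ and every data-dependent distribution $\hat\pi$ satisfy
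\[
\E(\hat q-q_n)^2\ge1-o(1),\qquad \E\,W_2^2(\hat\pi,\pi_n)\ge\tfrac1{16}-o(1)
\]
for a suitable contaminating distribution.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:low}.

\section{Conclusions}\label{sec:conc}
Without convexity, the clean posterior cannot in general be recovered in Wasserstein distance. The posterior means of observable quantities can be recovered under any prior, and the learning curve determines the worst-case cost.

Two questions remain. The first is to identify models in which the Gibbs measures of Algorithm~\ref{alg} can be sampled in polynomial time. The second is to adapt the clipping to the scale of the posterior. Our reference density $p_0$ is fixed in advance, which is wasteful when the prior is much more diffuse than the posterior.

\appendix

\section{Proofs of Auxiliary Results}\label{app:aux}

\subsection*{Proof of Lemma~\ref{lem:stab}}
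The log-partition function is convex in $f$, and it is differentiable because $h$ is bounded. So $\Phi_t$ is continuous and strongly concave, and it has a unique maximizer. Setting its gradient to zero gives $g_t-a-f_t/\lambda=0$.

For any $f$ and $\nu$, the Gibbs variational inequality gives
\[
\Phi_t(f)\le\KL(\nu\|\pi)-\nu L_t+\ip f{\nu h-a}-\frac{\|f\|^2}{2\lambda}\le\Psi_t(\nu).
\]
Both inequalities are equalities at $(f_t,\nu_t)$.

Now let primes refer to the second data set and anchor. The oscillation of $L_t-L_t'$ is at most $2bk$, so
\begin{align*}
0&\le\KL(\nu_t\|\nu_t')+\KL(\nu_t'\|\nu_t)
=(\nu_t-\nu_t')(L_t-L_t')-\ip{f_t-f_t'}{g_t-g_t'}\\
&\le2bk-\lambda\|g_t-g_t'\|^2+\lambda\ip{a-a'}{g_t-g_t'}
\le2bk-\frac\lambda2\|g_t-g_t'\|^2+\frac\lambda2\|a-a'\|^2 .
\end{align*}
Rearranging gives~\eqref{eq:stab}. \qed

\subsection*{Proof of Lemma~\ref{lem:suff}}
(i) By the Cauchy--Schwarz inequality,
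\[
\ip u{\nu h-\nu'h}^2=\Big(\int\psi_u(p_\nu-p_{\nu'})\Big)^2
\le H^2(p_\nu,p_{\nu'})\cdot2\int\psi_u^2(p_\nu+p_{\nu'})\le\sigma^2H^2(p_\nu,p_{\nu'}).
\]
(ii) The clipped density is at most $p_\theta+\eps p_0$, so $\int\tilde p_\theta\le1$. We may take $b=\log(K/\eps^2)$. Since $\log_+x\le x$,
\[
\KL(p_\theta\|\tilde p_\theta)\le\log(1+\eps)+\int p_\theta\log_+\frac{\eps p_\theta}{Kp_0}\le2\eps .
\]
Finally, $K\ge1$ and $\eps\le1/e$ give $\eps\log(K/\eps^2)+2\eps\le4\eps\log(K/\eps)$. \qed

\subsection*{The innermost loop}
The next argument follows Blackwell's proof of approachability~\cite{blackwell}.

\begin{lemma}\label{lem:mc}
Fix the data, $t$, $\lambda$ and the anchor $a$. After $T$ draws of accuracy $\xi$, the innermost loop satisfies $(\E\|g-g_t\|^2)^{1/2}\le D(T^{-1/2}+\xi)$. The same bound holds for $\hat a_0-\pi h$.
\end{lemma}

\begin{proof}
Let $\nu^g\propto e^{L_t-\lambda\ip{g-a}h}\pi$, so that $\nu^{g_t}=\nu_t$. The symmetrized divergence between $\nu^g$ and $\nu_t$ equals $-\lambda\ip{g-g_t}{\nu^gh-g_t}$. Hence
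\begin{equation}\label{eq:mono}
\ip{g-g_t}{\nu^gh-g_t}\le0 .
\end{equation}
Put $Y_i=\sum_{l\le i}(h(\theta_{t,l})-g_t)$. Before draw $i$ we have $Y_{i-1}=(i-1)(g-g_t)$. The conditional mean of $h(\theta_{t,i})$ is within $D\xi$ of $\nu^gh$, and $\|h(\theta_{t,i})-g_t\|\le D$. By~\eqref{eq:mono}, the quantity $y_i=(\E\|Y_i\|^2)^{1/2}$ satisfies
\[
y_i^2\le y_{i-1}^2+2D\xi y_{i-1}+D^2\le(y_{i-1}+D\xi)^2+D^2 .
\]
Induction gives $y_i\le D(\sqrt i+\xi i)$, and we divide by $i=T$. For $\hat a_0$, the same calculation applies with $\nu^g=\pi$.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:sched}}
(a) Here $\Gamma\le\frac43G_n(\delta n)+4^{-J}M(0)$ and $S=J^2/\delta$. Substitute these in~\eqref{eq:main}.

(b) We may assume $M(0)>0$. Let $\delta=4\sigma\sqrt{\bar\eps/M(0)}$. If $\delta\ge1$, take $J=0$; the prior mean has error at most $M(0)\le4\sigma\sqrt{M(0)\bar\eps}$.

Otherwise let $w=\lfloor\delta N\rfloor+1\le N$. For each $n$, take the largest $J$ with $(2^J-1)w\le n$, and let $w_j=2^{J-j}w$. Then $n-t_{j-1}\le2^{J-j+1}w$ and $n\le2^{J+1}w$, so
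\[
S\le\frac{4N}w,\qquad\Gamma\le\sum_{i\ge0}4^{-i}G_n(2^{i+1}w).
\]
By~\eqref{eq:tele}, the average of $\Gamma$ over $N\le n<2N$ is at most $4M(0)w/N$. Hence
\[
\err\le8M(0)\Big(\delta+\frac1N\Big)+\frac{128\sigma^2\bar\eps}{\delta}+3\alpha ,
\]
which equals the stated bound. \qed

\section{Proofs for Mean Estimation, Regression and Classification}\label{app:cons}
Each proof verifies the two assumptions and applies Corollary~\ref{cor:sched}(b). The term $8M(0)/N$ is at most $8M(0)\eps$ and is absorbed in the stated bounds.

\subsection*{Proof of Corollary~\ref{cor:mean}}
The statistic $\psi_u=\ip u{z_1}$ gives $\sigma^2=4(1+R^2)$, and $M(0)\le R^2$.

Let $p_0=\N(0,I_d)$, $\tau=2\sqrt{\log(1/\eps)}$ and $b=R^2+2R\tau$. Define $\ell_\theta$ by clipping $\Lambda=\log(p_\theta/p_0)$ to $[-b/2,b/2]$ and subtracting $\log(1+\eps^2)$.

Under $p_0$ we have $\Lambda\sim\N(-\|\theta\|^2/2,\|\theta\|^2)$. So $\Lambda<-b/2$ has probability at most $e^{-\tau^2/2}=\eps^2$, and $\int\tilde p_\theta\le1$. Under $p_\theta$ we have $\Lambda\sim\N(\|\theta\|^2/2,\|\theta\|^2)$, so $\E_\theta(\Lambda-b/2)_+\le R\eps^2$.

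We may therefore take $\gamma=(1+R)\eps^2\le2\eps R$. This gives $\bar\eps\le C\eps R(R+\sqrt{\log(1/\eps)})$. \qed

\subsection*{Proof of Corollary~\ref{cor:reg}}
(a) The statistic $\psi_u=\ip uxy$ is unbiased for $\ip u\theta$. Its second moment is $1+\|\theta\|^2+2\ip u\theta^2\le1+3R^2$. Under $p_0$, let $y\sim\N(0,v)$ independently of $x$, where $v=1+R^2$. Gaussian integration gives
\[
\int\frac{p_\theta^2}{p_0}=\frac v{\sqrt{2v-1}}\,\E\exp\Big(\frac{\ip x\theta^2}{2v-1}\Big)=\frac v{\sqrt{2v-1-2\|\theta\|^2}}\le1+R^2 .
\]
Apply Lemma~\ref{lem:suff}, with $M(0)\le R^2$.

(b) Take $\psi_u=u(x)y$, whose second moment is at most $1+R^2$. Let $p_0$ be the model with $F=0$. Then $K=e^{R^2}$ is admissible, and $M(0)\le R^2$.

(c) Fix $\alpha>0$. Consider the pairs $(U,U')$ of distribution functions on $[-R,R]$ with $\int(U-U')^2\ge\alpha$. They form a weakly compact set. On this set, the squared Hellinger distance between $U*\N(0,1)$ and $U'*\N(0,1)$ is continuous by Scheff\'e's lemma. It is positive because Gaussian convolution is injective. So it is at least some $c(\alpha,R)>0$, and every pair of distribution functions on $[-R,R]$ satisfies
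\[
\int(U-U')^2\le\frac{2R}{c(\alpha,R)}H^2\big(U*\N(0,1),U'*\N(0,1)\big)+\alpha .
\]
Apply this to the laws of $F_\theta(x)$ under $\nu$ and $\nu'$, and integrate over $x$. This gives Assumption~\ref{A1} with $\sigma^2=2R/c(\alpha,R)$.

Assumption~\ref{A2} holds as in (b), and $M(0)\le2R$. The resulting bound depends only on $(\eps,\alpha,R)$ and tends to $3\alpha$ as $\eps\to0$. Letting $\alpha$ decrease slowly with $\eps$ proves the claim. \qed

\subsection*{Proof of Corollary~\ref{cor:class}}
Take $\psi_u(x,y)=u_y(x)$, whose second moment is at most $1$. Let $p_0$ have uniform labels, so that $\int p_\theta^2/p_0\le K$. Apply Lemma~\ref{lem:suff}, with $M(0)\le1$. \qed

\section{Proofs of the Lower Bounds}\label{app:low}
Let $\vartheta$ be uniform on a finite set $\mathcal C$, and let $Y\sim P_\vartheta$. Define the collision probability
\[
\chi(\vartheta\mid Y)=\E\sum_{c\in\mathcal C}\Pr(\vartheta=c\mid Y)^2 .
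\]
It is the probability that a posterior draw equals $\vartheta$. For any law $P_0$ dominating the $P_c$, and any real $s$,
\begin{equation}\label{eq:conv}
\chi(\vartheta\mid Y)\le\Pr\Big(\log\frac{dP_\vartheta}{dP_0}(Y)>s\Big)+\frac{e^s}{|\mathcal C|}.
\end{equation}
Indeed, outside the displayed event we may bound $dP_c$ by $e^sdP_0$, and the posterior probabilities sum to one over $c$. This is the usual strong converse argument~\cite{wolf}.

\subsection*{Proof of Theorem~\ref{thm:low}}
\paragraph{The model.}
Let $d_l=\lceil u_l\mu_lN\rceil$, and let $\theta_l\in\mathbb F_2^{d_l}$ be independent and uniform. With probability $\mu_l$, an observation belongs to block $l$. Its covariate is then $(l,v)$ with $v$ uniform in $\mathbb F_2^{d_l}$, and its label is $(-1)^{v\cdot\theta_l}$. With the remaining probability, the observation is a fixed blank symbol with label $1$.

Distinct characters of $\mathbb F_2^{d_l}$ are orthonormal. So, given any data $Y$, the Bayes risk for the restriction of $h$ to block $l$ is
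\begin{equation}\label{eq:block}
\mu_l\big(1-\chi(\theta_l\mid Y)\big).
\end{equation}
Among $\lfloor uN\rfloor$ clean observations, $u\mu_lN+o_P(N)$ lie in block $l$. A set of $j$ uniform vectors fails to span $\mathbb F_2^{d_l}$ with probability at most $2^{d_l-j}$. Hence $\chi\to1$ if $u>u_l$. If $u<u_l$, the posterior is uniform on an affine space of diverging dimension, so $\chi\to0$. This proves $M(\lfloor uN\rfloor)\to m(u)$.

\paragraph{Part (a).}
Consider the blocks with $1-\delta<u_l<1$. Replace each of their observations by the blank, independently with probability $\delta$. The expected fraction replaced is $\delta[m(1-\delta)-m(1)]\le\eps$.

On these blocks, $\chi\to0$ given the corrupted data. By~\eqref{eq:block}, every estimator has mean squared error at least $m(1-\delta)-m(1)-o(1)$ for $h(\theta)$ there. On the same blocks, $q_N-h(\theta)\to0$ in mean square. The triangle inequality gives the claim.

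\paragraph{Part (b).}
Let $r=\lceil6/\sqrt{\eps\log_2(1/\eps)}\rceil$, $\mu_l=1/r$ and $u_l=2l/r$. For small $\eps$ we have
\[
r\ge10,\qquad\eps r^2\le1,\qquad\frac1r\ge\frac17\sqrt{\eps\log(1/\eps)} .
\]
Given $n=uN$ with $1\le u<2$, choose $l$ with $1/r\le u-u_l<3/r$. The clean data determine $\theta_l$ with probability tending to one, uniformly in $n$.

Let $Q$ draw a uniform covariate from block $l$ and attach the wrong label. After contamination, block $l$ has mass $\mu'=(1-\eps)/r+\eps$, which lies between $1/r$ and $(1+1/r)/r$. Its labels are wrong independently with probability $\eta=\eps/\mu'$. Since $\eps r/2\le\eta\le\eps r\le\sqrt\eps$, the binary entropy in bits satisfies
\[
\mathrm{Ent}(\eta)\ge\eta\log_2\frac1\eta\ge\frac{\eps r}4\log_2\frac1\eps\ge\frac9r .
\]

The other blocks carry no information about $\theta_l$, so we condition on their parameters. Let $P_0$ be the law of the corrupted data with the labels in block $l$ replaced by fair coins. The base-$2$ log-likelihood ratio is a sum of $n$ bounded i.i.d.\ terms, and its mean is
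\[
n\mu'\big(1-\mathrm{Ent}(\eta)\big)\le\frac{uN}r\Big(1+\frac1r\Big)\Big(1-\frac9r\Big)\le\frac Nr\Big(u-\frac8r\Big)\le d_l-\frac{5N}{r^2}.
\]
Apply~\eqref{eq:conv} with $s=(d_l-N/r^2)\log2$. Chebyshev's inequality gives $\chi(\theta_l\mid z')\to0$ uniformly in $n$. As in part (a), $\mathcal R_n\ge1/r-o(1)$. \qed

\subsection*{Proof of Theorem~\ref{thm:w2}}
Let $\mathcal C$ be a maximal $\frac12$-separated subset of the unit ball of $\R^{3N}$. Comparing volumes gives $|\mathcal C|\ge2^{3N}\ge e^{2N}$. Let $c$ be uniform on $\mathcal C$, and let $Y$ consist of $2N$ independent draws from $\N(c,I)$.

Given $c$, the log-likelihood ratio against $\N(0,I)^{\otimes2N}$ has mean at most $N$ and variance at most $2N$. So~\eqref{eq:conv} with $s=3N/2$ gives $\chi(c\mid Y)\to0$.

For uniformly random signs $\zeta:\mathcal C\to\{\pm1\}$, the average of $\E\big(\E[\zeta(c)\mid Y]\big)^2$ equals $\chi(c\mid Y)$. Fix signs for which this quantity is at most its average. Let the prior be the law of
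\[
\theta=\big(c,\ \eps\,\zeta(c)\big)\in\R^{3N+1},
\]
and let $h(\theta)=\zeta(c)$. This function is $4$-Lipschitz on the support of the prior. It extends to a $4$-Lipschitz function from $\R^{3N+1}$ to $[-1,1]$.

Since $N\eps^2\to\infty$, the sign of the last coordinate of the sample mean recovers $h(\theta)$ from $\lfloor N/2\rfloor$ clean observations with probability tending to one. Thus $M(\lfloor N/2\rfloor)\to0$.

We hide the last coordinate by the two-point construction of~\cite{cgr}. Let $\varphi_\pm$ be the densities of $\N(\pm\eps,1)$. Their total variation distance is at most $\eps$, so $(1-\eps)\int\max(\varphi_+,\varphi_-)\le1$. Hence there are laws $Q_\pm$ with
\[
(1-\eps)\varphi_++\eps Q_+=(1-\eps)\varphi_-+\eps Q_- .
\]
Contaminate with $Q=\N(c,I)\otimes Q_{\zeta(c)}$. The last coordinates of the observed data are then independent of $c$ and of the other coordinates. Those other coordinates are distributed as a subsample of $Y$.

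It follows that $\E(\hat q-h(\theta))^2\ge1-\chi(c\mid Y)$ for every estimator. Since $M(n)\to0$, we obtain $\E(\hat q-q_n)^2\ge1-o(1)$. For the Wasserstein bound, take $\hat q=\hat\pi h$ and use $|\hat\pi h-q_n|\le4W_2(\hat\pi,\pi_n)$. \qed

\end{document}
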